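# An Integral Test for Optimally Selecting D2D Mobile Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In user-to-network relaying over Device-to-Device (D2D) links, a user learns where a mobile relay is only by paying to select it. Ibrahim, Assaad and Sayrac modeled this problem as a Constrained Partially Observable Markov Decision Process (CPOMDP) and proposed approximate solvers. In this paper, we characterize its optimal value up to a constant factor when the relays diffuse, subdiffuse or perform Lévy flights and the costs are regular. The characterization holds for every reward function, budget, horizon and number of relays. It is an integral test of Kolmogorov–Petrovsky type, which involves distances on the map and no beliefs or transition probabilities. A converse shows that every policy obeys the test, and a multiscale policy attains everything that the test allows. We deduce a formula for the price of not observing the relays, which has a phase transition when the dimension of the map crosses the exponent of the walk. For the multi-user scenario, we prove that sharing observations amounts to pooling the budgets spent on tracking, and we determine the worst-case gain of centralized over distributed selection.

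## I. Introduction

A Master User Equipment (MU) that reaches the network through mobile relays pays for two things. Some selections carry traffic from good locations. Others serve only to find out where the relays have gone. A numerical solver handles this trade-off one instance at a time. It does not say how the value depends on the size and shape of the cell, on the discovery period or on the kind of mobility, nor when a base station should coordinate the users.

We answer these questions for the model of [1]. We describe, up to a constant factor, everything that a relay selection policy can achieve. The constant does not depend on the number of regions, relays, users or epochs.

## II. Concept and related work

In [1], each relay follows a Markov chain on a set of regions. Selecting a relay gives a reward, incurs a cost and reveals its region. The MU maximizes its expected reward between two discoveries under a constraint on its expected cost. That paper proposes a greedy point-based value iteration, whose stated guarantee relative to the non-greedy iteration is $(1-1/e)^{2t}$ at epoch $t$. It also reports, on a grid of 16 regions, that distributed selection performs almost as well as centralized selection. We use its model and none of its theorems.

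### A. Related Work

The model is a restless bandit [2] whose arms are observed only when played. For two-state arms, myopic and index policies are well understood [3], [4], and Guha, Munagala and Shi [5] gave a $(2+\epsilon)$-approximation for one play per epoch. Guarantees for larger chains have relied on order conditions [6], on monotonicity [5], or on chains that either keep their state or redraw it [7]. These conditions are not designed for motion on a map.

With a budget in expectation, the problem separates over the relays, and a given instance can be solved by the standard linear program for constrained MDPs [8]. That program gives a number but no scaling law. Sleep timers for tracking a moving object were designed and evaluated in [9].

The closest result in spirit is that of Binder and Braverman [10] on the Walk on Spheres algorithm. It needs $\log(1/\epsilon)$, $\log^2(1/\epsilon)$ or $\epsilon^{-(2-4/\alpha)}$ steps, according to whether the codimension $\alpha$ of the target is below, at or above 2. Our phase transition echoes theirs. They analyze one algorithm that simulates a single hit, whereas we bound all policies for catching the visits of a walk that cannot be paused.

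The form of our test comes from the upper-function test of Kolmogorov, Petrovsky and Erdős [11], [12]. The proofs borrow trees of nets [13], the median maximal function [14], and the Vitali and Whitney covering arguments [15].

### B. Contribution and Organization

The contributions are the following:

- An integral test that characterizes the optimal value of the CPOMDP up to a constant factor (Theorem V.2). It covers arbitrary rewards and three families of mobility.
- A converse valid for every policy, and a multiscale policy that matches it (Theorems V.3 and V.4).
- A formula for the price of not observing the relays (Theorem V.5).
- The same characterization for $N$ users who share observations, and the worst-case gain of centralization (Theorems VI.1 and VI.2).

To our knowledge, no such characterization was known for any of the three families.

Section III gives the system model and Section IV the optimization problem. Section V presents the test, the policy and their performance. Section VI treats several users, and Section VII derives scaling laws. Section VIII concludes. The proofs are in the appendices.

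## III. System Model

### A. Network model

One MU has $K$ potential relays, which move independently. At epoch $0$, each relay is in its stationary distribution, and a discovery process reveals all locations for free. At each epoch $t=1,\dots,T$, the MU selects any set of relays, using its earlier observations and private coins. It then observes the current regions of the selected relays only. The direct cellular link is a relay with a single region.

### B. Mobility Model

We drop the relay index when one relay is considered. Its regions are the vertices $\mathcal S$ of a finite connected graph, with distance $d$ and closed balls $B(x,R)$. Its location $X_t$ is a Markov chain with transition matrix $P$, reversible with respect to a positive distribution $\pi$. We write

$$V(x,R)=\pi(B(x,R)),\qquad p_t(x,y)=\frac{P^t(x,y)}{\pi(y)},$$

$$h_t(x,y)=\frac{t}{\rho^\beta\,V(x,\rho)}\quad\text{with }\rho=t^{1/\beta}+d(x,y).$$

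The exponent $\beta$ means that covering a distance $R$ takes about $R^\beta$ epochs.

**Definition III.1.** The mobility is *regular*, with exponent $\beta$ and constant $\kappa\ge1$, if $V(x,2R)\le\kappa V(x,R)$ for all $x$ and $R>0$, and one of the following holds for all $x,y$ and all integers $t\ge1$. Here $d=d(x,y)$.

- *Local type* ($\beta\ge2$). Set $\Psi(L)=\exp(-L^{1/(\beta-1)})$. The chain moves at most one edge per epoch, and
$$p_t(x,y)\le\frac{\kappa\,\Psi(d^\beta/(\kappa t))}{V(x,t^{1/\beta})},\qquad p_t(x,y)\ge\frac{\Psi(\kappa d^\beta/t)}{\kappa\,V(x,t^{1/\beta})}\ \text{ if }t\ge d.$$
- *Jump type* ($0<\beta<2$). Set $\Psi(L)=1/L$. Then $\kappa^{-1}h_t(x,y)\le p_t(x,y)\le\kappa\,h_t(x,y)$.

These are the standard two-sided heat kernel estimates, and they describe three families of mobility.

- **Diffusion** (local type, $\beta=2$). By Delmotte's theorem [16], this includes every nearest-neighbor reversible walk whose holding and edge probabilities are bounded below, on a graph with volume doubling and a scale-invariant Poincaré inequality. The grid walk of [1], reflected at the cell border, is an example, with $\kappa$ independent of the grid size. See [17] for irregular finite domains.
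- **Subdiffusion** (local type, $\beta>2$). This is the behavior of walks on fractal maps [18].
- **Lévy flights** (jump type). An example is a lazy walk on a $D$-dimensional torus with jump probabilities of order $d^{-D-\beta}$ [19]. Such laws are used to model pedestrians [20].

### C. Cost and Reward Model

Selecting a relay located at $y$ gives a reward $r(y)\ge0$ and costs $c(y)>0$. Rewards and costs add over the selected relays. The reward function is arbitrary.

Put $\nu(y)=\pi(y)c(y)$. For a function $f$, write $\pi(f)=\sum_y\pi(y)f(y)$, and likewise $\nu(f)$. We assume that every ball $B$ satisfies

$$\nu(B)\le\kappa\,\pi(B)\min_Bc.\tag{1}$$

This is Muckenhoupt's $A_1$ condition. It holds when $\max c\le\kappa\min c$. It also holds, uniformly in the grid size, for a cost inversely proportional to one plus the distance from a corner of a square grid, which is the form used in the experiments of [1].

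From now on, every relay has regular mobility and satisfies (1). We write $f\lesssim f'$ if $f\le Cf'$ with $C$ depending only on $\kappa$ and $\beta$, and $f\asymp f'$ if both directions hold. Relays may have different graphs, types and exponents. The constants are then the largest of the individual ones.

## IV. Problem formulation

Let $a_i(t)\in\{0,1\}$ indicate that relay $i$ is selected at epoch $t$. For a budget $b>0$ per epoch, $\mathrm{OPT}(b)$ is the value of

$$\max\ \frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^K a_i(t)\,r_i(X_{i,t})\quad\text{s.t.}\quad\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^K a_i(t)\,c_i(X_{i,t})\le b.\tag{2}$$

This is the CPOMDP of [1] with discount factor $1$, as in its experiments, and threshold $C_{th}=bT$.

The *profile* of a relay under a policy is

$$q(y)=\frac1T\sum_{t=1}^T\Pr(\text{the relay is selected at }t\mid X_t=y).$$

It is the fraction of the visits to $y$ that the policy catches. The relay contributes $\pi(rq)$ to the reward and $\nu(q)$ to the cost, so solving (2) means knowing which profiles are possible.

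If the MU saw the current locations before selecting, every $q:\mathcal S\to[0,1]$ would be possible. We denote the resulting value by $\mathrm{FULL}(b)$.

## V. Relay Selection Policies

### A. The integral test

Catching a relay at a good location requires following it through the surrounding ones. We describe this effort by a *tracking rate* $g:\mathcal S\to[0,\infty)$.

**Definition V.1.** Let $q:\mathcal S\to[0,1]$. The pair $(q,g)$ is *admissible* if every region $a$ with $q(a)>0$ satisfies

$$\sum_{k\ge0}\Psi\big(L_k(a)\big)\le\frac12,\qquad L_k(a)=\frac{2^{\beta k}}{q(a)}\Big(\frac1T+\min_{B(a,2^k)}g\Big).\tag{3}$$

The term $1/T$ accounts for the free discovery. Informally, $\Psi(L_k(a))$ is the probability that the relay reaches $a$ from distance $2^k$ between two looks.

Admissibility is preserved if $q$ is decreased, or if $q$ and $g$ are multiplied by the same factor in $(0,1]$. Define

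$$\Phi(b)=\sup\Big\{\sum_i\pi_i(r_iq_i):\ \sum_i\nu_i(q_i)\le b,\ \ \sum_i\nu_i(g_i)\le b,\ \ \text{each }(q_i,g_i)\text{ admissible}\Big\}.$$

This is a convex program with two variables per relay and region. Indeed, $\Psi$ is convex and decreasing, and multiplying (3) by $q(a)$ turns each term into a perspective function.

**Theorem V.2.** *For all $K$, $T$, rewards and budgets, $\mathrm{OPT}(b)\asymp\Phi(b)$.*

The matrices $P_i$ do not appear in $\Phi$. Hence two regular mobility patterns with the same graph, stationary law and exponent have the same value up to a constant factor, for every reward function. The theorem follows from Theorems V.3 and V.4 below.

### B. Multiscale policy

We now turn an admissible pair $(q,g)$ into a policy for one relay.

*The tree.* Fix $k^*$ with $2^{k^*}$ larger than the diameter. For $0\le k\le k^*$, let $\mathcal N_k$ be a maximal set of regions at mutual distances at least $2^k$. The nodes of level $k$ are the pairs $v=(k,x)$ with $x\in\mathcal N_k$, and $B_v=B(x,2^{k+2})$.

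For $k<k^*$, the parent of $(k,x)$ is a node $(k+1,x')$ with $d(x,x')<2^{k+1}$. The leaves are the regions. Above the single node of level $k^*$ we add a root $o$ with $B_o=\mathcal S$. The ball of a child lies in the ball of its parent.

Let $\lfloor x\rfloor_2$ be the largest number $2^j\le x$ with $j\in\mathbb Z$, and let $\lfloor0\rfloor_2=0$. For a small constant $\epsilon\in(0,1)$, set

$$G_v=\Big\lfloor\max\big(1,\,T\min_{B_v}g\big)\Big\rfloor_2,\qquad H_v=\Big\lfloor\epsilon T\max_{\text{leaves }a\text{ below }v}q(a)\Big\rfloor_2,$$

except that $G_o=1$. Going down the tree, $G$ does not decrease and $H$ does not increase.

Each node $v$ collects *tokens*, which are epochs at which the relay was seen in $B_v$. It also has three deterministic parameters: a nominal token count $M_v$, an actual count $n_v$ and a window length $\delta_v$.

**Algorithm 1.**

1. *Root.* The only token is epoch $0$. Set $M_o=n_o=1$ and $\delta_o=\max(1,H_o)$.

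2. *Inheritance.* Let $w$ be a child of $v$ with $\min(G_w,H_w)\le M_v$. Then $w$ has the same parameters as $v$, and keeps those tokens $\tau$ of $v$ with $X_\tau\in B_w$.

3. *Refinement.* Let $w$ be a child of $v$ with $\min(G_w,H_w)>M_v$. Set $M_w=\min(G_w,H_w)$ and $\delta_w=H_w/M_w$. Set $\sigma_w=M_w/M_v$ if $M_v\delta_v=H_w$, and $\sigma_w=2M_w/M_v$ otherwise. Put
$$\xi_w=\max_{y\in B_w,\ 0\le j<\sigma_w}P^{j\delta_w}(y,\mathcal S\setminus B_v),\qquad n_w=\min\big(M_w,\ \sigma_wn_v(1-\xi_w)\big).$$
Each token $\tau$ of $v$ creates the candidates $\tau+j\delta_w$, for $0\le j<\sigma_w$. The relay is selected at those with $j\ge1$, and we call these *tracking selections*. A candidate at which the relay is at $y\in B_w$ becomes a token of $w$ with probability
$$\frac{n_w}{n_v\sum_{0\le j<\sigma_w}P^{j\delta_w}(y,B_v)}.$$

4. *Harvest.* After each token $\tau$ of a leaf $a$, select the relay at $\tau+1$ with probability $\epsilon'Tq(a)/n_a$, where $\epsilon'$ is a small constant.

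Selections requested for the same epoch are merged.

### C. Performance Evaluation

**Theorem V.3 (converse).** *If a relay has profile $q$ under some policy, then there is $g$ with $\nu(g)\le\nu(q)$ such that $(q/C,g)$ is admissible, where $C=C(\kappa,\beta)$.*

*Proof.* See Appendix B. ∎

**Theorem V.4 (achievability).** *For suitable $\epsilon,\epsilon'$ depending only on $\kappa$ and $\beta$, Algorithm 1 is well defined for every admissible pair $(q,g)$. Its profile is $\gtrsim q$ in every region. Per epoch, its tracking selections cost $\lesssim\nu(g)$ and its harvest selections cost $\lesssim\nu(q)$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem V.2.* Applying Theorem V.3 to each relay gives $\mathrm{OPT}\lesssim\Phi$. Conversely, take a feasible point of the program and run Algorithm 1 for each relay. The cost is at most $Cb$ for a constant $C\ge1$. Running this policy with probability $1/C$, and selecting nothing otherwise, meets the budget and gives $\mathrm{OPT}\gtrsim\Phi$. ∎

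### D. The price of unobserved locations

For one relay, let

$$\Gamma=\sup_{r\ne0,\ b>0}\ \frac{\mathrm{FULL}(b)}{\mathrm{OPT}(b)}.$$

With several relays, the ratio is at most the largest individual $\Gamma$, as one sees by splitting the budget.

Around a region $a$, consider the rings $A_0=B(a,1)$ and $A_k=B(a,2^k)\setminus B(a,2^{k-1})$. Give them the weights

$$w_k=\frac{\nu(A_k)}{2^{\beta k}\,\nu(a)}.$$

For $\tau\ge1$, define

$$E_a(\tau)=\min\Big\{\sum_kw_k\ell_k:\ \ell_k>0,\ \sum_k\Psi(\ell_k)\le\tfrac12\Big\},$$

where $k$ ranges over the nonempty rings with $2^{\beta k}\le\tau$. Let $W=\sum_kw_k$ over the same range.

**Theorem V.5.** *We have*

$$\Gamma\asymp\min_{1\le\tau\le T}\Big\{\frac T\tau+\max_aE_a(\tau)\Big\},$$

*and*

$$E_a(\tau)\asymp\begin{cases}\sum_kw_k\ln^{\beta-1}(eW/w_k)&\text{for the local type},\\[2pt]\big(\sum_k\sqrt{w_k}\big)^2&\text{for the jump type}.\end{cases}$$

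*Proof.* See Appendix D. ∎

For diffusion, $E_a$ is of order $W$ times one plus the Shannon entropy of the distribution $(w_k/W)_k$. For Lévy flights, it is of order $W$ times the exponential of the Rényi entropy of order $1/2$.

## VI. Extension to the Multi-player Scenario

Now $N$ users share the relays. User $j$ has budget $b_j>0$ and rewards $r_{ij}$, and pays $c_i$ for selecting relay $i$. As in [1], several users may select the same relay, and the objective is the total reward.

### A. Centralized Relay Selection Policy

The base station receives every observation and decides for all users.

**Theorem VI.1.** *Up to a factor depending only on $\kappa$ and $\beta$, the centralized optimum equals the supremum of $\sum_{i,j}\pi_i(r_{ij}q_{ij})$ subject to*

$$\sum_i\nu_i(q_{ij})\le b_j\ \text{ for all }j,\qquad\sum_i\nu_i(g_i)\le\sum_jb_j,\qquad(q_{ij},g_i)\text{ admissible for all }i,j.$$

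*Proof.* See Appendix E. ∎

Thus centralization pools the tracking budgets, and up to constants it does nothing else.

### B. Distributed Relay Selection Policy

Each user now solves (2) with its own observations. For one relay and equal budgets, let $\Gamma_N$ be the supremum, over rewards and budgets, of the ratio of the centralized to the distributed optimum.

**Theorem VI.2.** *We always have $\Gamma_N\le\min(N,\Gamma)$. There is $C=C(\kappa,\beta)$ such that $\Gamma_N\asymp\min(N,\Gamma)$ whenever $T\ge CN(\operatorname{diam}\mathcal S)^\beta$.*

*Proof.* See Appendix E. ∎

## VII. Scaling Results

Consider constant costs and a map of diameter $n$ and dimension $D$. This means that $V(x,R)$ is of order $(R/n)^D$ for $1\le R\le n$. Then $w_k$ is of order $2^{(D-\beta)k}$ for $2^k\le n/2$, and at most of that order for the remaining rings.

Substituting in Theorem V.5 gives Table I, where $M=\min(T,n^\beta)$ is large. One may take $\tau=T$ when $D\le\beta$. When $D>\beta$, one takes the better of $\tau=T$ and $\tau=T^{\beta/D}$.

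**Table I. Order of the price $\Gamma$.**

| Mobility | $D<\beta$ | $D=\beta$ | $D>\beta$ |
|---|---|---|---|
| Local type | $1$ | $\ln M\,(\ln\ln M)^{\beta-1}$ | $\min(n^{D-\beta},\,T^{1-\beta/D})$ |
| Jump type | $1$ | $(\ln M)^2$ | $\min(n^{D-\beta},\,T^{1-\beta/D})$ |

Together with Theorem VI.2, the table shows how far the near-optimality of distributed selection observed in [1] extends. For diffusion along a road, the loss is bounded for every reward and every number of users. For diffusion in a planar cell, it is unbounded but at most polylogarithmic. For Lévy flights in a planar cell, the worst-case loss over long horizons is of order $\min(N,n^{2-\beta})$. The same holds for aerial relays diffusing in three dimensions, with $\min(N,n)$.

The test also identifies rewards that are easy. Let $A^R$ be the $R$-neighborhood of a set $A$ of regions. For a large constant $C$, the pair

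$$q=\mathbf 1_A,\qquad g=C\sum_{k\ge0}(k+1)^2\,2^{-\beta k}\,\mathbf 1_{A^{2^k}}$$

is admissible. Suppose that $\pi(A^R)=O(R^\alpha\pi(A))$ for all $R\ge1$, with $\alpha<\beta$. Then $\nu(g)=O(\nu(q))$. So for the reward $\mathbf 1_A$, $\mathrm{OPT}$ is within a constant factor of $\mathrm{FULL}$ at every budget. A straight street across a planar cell, with diffusing relays, is an example.

## VIII. Conclusion

For regular mobility and costs, one integral test determines the value of mobile relay selection up to a constant factor, for one user or many. We have not optimized the constants. The results concern the undiscounted problem with a budget in expectation. Hard limits on the number of selections per epoch, and mobility with drift, are not covered.

## Appendix A. Preliminary estimates

Define $\ell_*$ by $\Psi(\ell_*)=1/2$.

**Lemma A.1.** *For all $x$, all $R>0$ and all integers $t\ge1$:*

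(a) $p_t\lesssim h_t$ *and* $P^t(x,B(x,t^{1/\beta}))\gtrsim1$.

(b) $P^t(x,\mathcal S\setminus B(x,R))\lesssim\Psi(R^\beta/(Ct))$ *for a constant $C$.*

(c) *There is an integer constant $A\ge2$ such that $p_u(z,a)\lesssim p_j(z,y)$ for all $z$, whenever $u\ge1$, $d(a,y)\le u^{1/\beta}$ and $Au\le j\le2Au$.*

(d) *The measure $\nu$ is doubling, and $\sum_y\nu(y)h_t(x,y)\lesssim\min(c(x),P^tc(x))$. In particular $P^tc\lesssim c$.*

(e) *If $\sum_k\Psi(\ell_k)\le1/2$ and $\lambda\ge1$, then $\sum_k\Psi(\lambda\ell_k)\le\Psi(\lambda\ell_*)$. Moreover, $L\Psi(L)$ is nonincreasing for $L$ above a constant $L_*$.*

*Proof.* (a) Doubling bounds $V(x,\rho)/V(x,t^{1/\beta})$ by a polynomial in $\rho/t^{1/\beta}$. For the local type, $\Psi$ absorbs this polynomial. For the jump type, the bound is assumed. The second claim is the lower bound of Definition III.1, summed over the ball.

(b) Sum the upper bound of Definition III.1 over the rings of radii $2^jR$ and use doubling. The case $R<t^{1/\beta}$ is trivial.

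(c) For the jump type, $h_u(z,a)\asymp h_j(z,y)$. For the local type, $p_u(z,a)>0$ implies $d(z,y)\le2u\le j$, so the lower bound applies to $p_j(z,y)$. If $A\ge2^\beta\kappa^2$, then

$$\frac{\kappa\,d(z,y)^\beta}{j}\le\frac{d(z,a)^\beta}{\kappa u}+1.$$

Now use $\Psi(L+1)\ge\Psi(L)\Psi(1)$ and doubling.

(d) By (1), $\nu(B(x,2R))\le\kappa^2V(x,R)\min_{B(x,R)}c\le\kappa^2\nu(B(x,R))$. Summing over dyadic rings and using (1) again gives

$$\sum_y\nu(y)h_t(x,y)\lesssim\sum_{j\ge0}2^{-\beta j}\min_{B(x,2^jt^{1/\beta})}c\ \lesssim\min_{B(x,t^{1/\beta})}c.$$

The last quantity is at most $c(x)$, and it is $\lesssim P^tc(x)$ by (a).

(e) For the jump type this is immediate. For the local type, put $\gamma=1/(\beta-1)$. Use $\Psi(\lambda\ell)=\Psi(\ell)^{\lambda^\gamma}$ for the first claim, and differentiate for the second. ∎

## Appendix B. Proof of Theorem V.3

The idea is to run time backward from a visit to $a$. A fast arrival from a poorly tracked area causes a missed visit. Misses at different scales add up, and their total is limited.

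### Step 1: a stationary version

Repeat the policy in consecutive periods on the time axis $\mathbb Z$, with fresh coins, and shift time by a uniform phase in $\{0,\dots,T-1\}$. The resulting system is stationary, and $q(y)=\Pr(\text{selected at }0\mid X_0=y)$.

An *observation* is an epoch of discovery or of selection of the relay under study. Let $O(u,v]$ be the event that $(u,v]$ contains an observation. Let $\mathcal F_u$ be generated by the phase, all coins, the entire trajectories of the other relays, and $(X_v)_{v\le u}$. The chain $X$ is Markov for this filtration, so for $j\ge1$ and $E\in\mathcal F_{-j}$,

$$\Pr(E\mid X_0=y)=\sum_z\Pr(E,\,X_{-j}=z)\,p_j(z,y).\tag{4}$$

The policy learns nothing about the relay between observations. Hence the first observation after $u$, and whether it is a selection, are $\mathcal F_u$-measurable. In particular, $O(u,v]\in\mathcal F_u$.

Let $\mu(z,t)$ be the probability that epoch $0$ is an observation with $X_0=z$, and that the next observation is a selection at epoch $t$. Every selection has one preceding observation, so

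$$\nu(q)=\sum_{z,t}\mu(z,t)\,P^tc(z).$$

Put $g_0(y)=\sum_{z,t}\mu(z,t)h_t(z,y)$. Lemma A.1(d) gives $\nu(g_0)\lesssim\nu(q)$.

**Lemma B.1.** *There is a constant $C_1$ such that, for all $y$ and all integers $s\ge1$,*

$$\Pr(O(-s,s]\mid X_0=y)\le s\,f(y),\qquad f=C_1(1/T+g_0).$$

*Proof.* A discovery falls in $(-s,s]$ with probability at most $2s/T$. Otherwise, the first observation in the window is a selection. It comes $t$ epochs after an observation at some epoch $-i\le-s$, with $-s<t-i\le s$.

For a given $t$, there are at most $\min(t,2s)$ possible values of $i$. All lie in $[m/2,2m)$, where $m=\max(s,t)$. By (4), each contributes $\sum_z\mu(z,t)p_i(z,y)$. Moreover,

$$p_i(z,y)\lesssim h_m(z,y)\le(m/t)\,h_t(z,y).$$

Since $\min(t,2s)\,m/t\le2s$, the lemma follows. ∎

### Step 2: the tracking rate

For a ball $B$, let $\mathrm{med}_B$ be the least $\lambda$ with $\pi(B\cap\{g_0\le\lambda\})\ge\pi(B)/2$. The set $B\cap\{g_0\ge\mathrm{med}_B\}$ also has mass at least $\pi(B)/2$. Define

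$$g_1(y)=\max_{B\ni y}\mathrm{med}_B.$$

Fix $\lambda>0$ and let $E=\{g_0\ge\lambda\}$. The set $\{g_1\ge\lambda\}$ is a union of balls $B$ with $\pi(B\cap E)\ge\pi(B)/2$. By (1), these balls satisfy $\nu(B)\le2\kappa\,\nu(B\cap E)$.

By Vitali's lemma, the triples of a disjoint subfamily cover the union. Since $\nu$ is doubling, $\nu(g_1\ge\lambda)\lesssim\nu(E)$. Integrating over $\lambda$ gives

$$\nu(g_1)\lesssim\nu(g_0)\lesssim\nu(q).\tag{5}$$

### Step 3: missed visits at one scale

Fix $a$ with $q(a)>0$. Let $Z\ge0$ be the time elapsed at epoch $0$ since the last observation. For $k\ge0$, set

$$u_k=\lceil2^{\beta k}\rceil,\qquad U_k=2Au_k,\qquad\theta_k=\Pr(Z<u_k\mid X_0=a),$$

$$f_k=C_1\big(1/T+\mathrm{med}_{B(a,2^k)}\big),\qquad Y_k=\{y\in B(a,2^k):f(y)\le f_k\}.$$

The sequence $\theta_k$ is nondecreasing and at least $q(a)$. Also $\pi(Y_k)\ge V(a,2^k)/2$. Fix a constant $k_0$ with $U_k\le u_{k+k_0}$ for all $k$.

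Let $e(z)=\Pr(O(0,u_k],\,X_0=z)$. By (4) and stationarity,

$$\Pr(O(-j,-j+u_k]\mid X_0=y)=\sum_ze(z)\,p_j(z,y).$$

For $j=u_k$ and $y=a$, this equals $\theta_k$. Lemma A.1(c) therefore gives a constant $\eta>0$ such that

$$\Pr(O(-j,0]\mid X_0=y)\ge\eta\theta_k\qquad\text{for }y\in B(a,2^k),\ \ Au_k\le j\le U_k.\tag{6}$$

Comparing (6) with Lemma B.1 at a point of $Y_k$ gives $\eta\theta_k\le Au_kf_k$. Define

$$\Lambda_k=\frac{2^{\beta k}f_k}{\theta_k}\gtrsim1,\qquad s_k=\Big\lfloor\frac{\eta\theta_k}{2Af_k}\Big\rfloor\le u_k/2.$$

Suppose that $s_k\ge1$, so that $s_k\asymp2^{\beta k}/\Lambda_k$. Let $y\in Y_k$ and condition on $X_{-s_k}=y$. By (6) with $j=U_k-s_k$, the event $O(-U_k,0]$ has probability at least $\eta\theta_k$. By Lemma B.1, the event $O(-2s_k,0]$ has probability at most $s_kf_k\le\eta\theta_k/2$. Hence

$$\Pr(2s_k\le Z<U_k\mid X_{-s_k}=y)\ge\eta\theta_k/2\qquad(y\in Y_k).\tag{7}$$

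### Step 4: adding the scales

We claim that, for a constant $C_2$ and all $m\ge0$,

$$\sum_{k\le m}\theta_k\Psi(C_2\Lambda_k)\lesssim\theta_{m+k_0}.\tag{8}$$

Call $k$ *exceptional* if $s_k<2^k$ (local type) or $s_k=0$ (jump type). Then $\Lambda_k\gtrsim2^{(\beta-1)k}$ or $\Lambda_k\gtrsim2^{\beta k}$, respectively. So the exceptional terms of (8) total $\lesssim\theta_m$. We now sum over the other $k\le m$.

*Local type.* The event in (7) belongs to $\mathcal F_{-s_k}$. By (4), reversibility and the lower bound on $p_{s_k}$,

$$\Pr(2s_k\le Z<U_k\mid X_0=a)\ge\tfrac12\eta\theta_k\,P^{s_k}(a,Y_k)\gtrsim\theta_k\Psi(C\Lambda_k).$$

Multiply by $s_k2^{-\beta k}\asymp1/\Lambda_k$ and sum over $k$. A given value $Z=i$ receives total weight at most

$$\sum_{k:\,U_k>i}i\,2^{-\beta k}\lesssim1.$$

Thus $\sum_k\theta_k\Psi(C\Lambda_k)/\Lambda_k\lesssim\Pr(Z<U_m\mid X_0=a)\le\theta_{m+k_0}$. Since $\Psi(C\Lambda)/\Lambda\gtrsim\Psi(C_2\Lambda)$ for a larger constant $C_2$, (8) follows.

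*Jump type.* For $i\ge1$, the event $\{Z=i\}$ belongs to $\mathcal F_{-i}$. Put $\mu_i(z)=\Pr(Z=i,\,X_{-i}=z)$ and

$$\varphi_i(y)=\Pr(Z=i\mid X_0=y)=\sum_z\mu_i(z)\,p_i(z,y).$$

For $i\ge2s$, we have $\Pr(Z=i\mid X_{-s}=y)=\sum_z\mu_i(z)p_{i-s}(z,y)\lesssim\varphi_i(y)$, because $h_{i-s}\asymp h_i$. Average (7) over $Y_k$ and multiply by $s_k2^{-\beta k}$. Using $s_k\le i$, we get

$$\frac{\theta_k}{\Lambda_k}\lesssim\sum_{2s_k\le i<U_k}\ \sum_{y\in B(a,2^k)}\frac{i}{2^{\beta k}V(a,2^k)}\,\pi(y)\varphi_i(y).$$

Sum over $k$. A pair $(i,y)$ appears only when $2^k\gtrsim i^{1/\beta}+d(a,y)$. The coefficient of $\pi(y)\varphi_i(y)$ is therefore $\lesssim h_i(a,y)\lesssim p_i(a,y)$. Finally,

$$\sum_yp_i(a,y)\pi(y)\varphi_i(y)=\sum_z\mu_i(z)\,p_{2i}(z,a)\lesssim\varphi_i(a),$$

and $\sum_{1\le i<U_m}\varphi_i(a)\le\theta_{m+k_0}$. This proves (8).

### Step 5: the test

Enlarge $C_2$ so that $C_2\Lambda_k\ge L_*$ for all $k$. Put $x_k=\theta_k\Psi(C_2\Lambda_k)$, so that $x_k\lesssim\theta_k$. For $j\ge0$, consider the interval of indices

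$$I_j=\{k:\ 2^jq(a)\le\theta_k<2^{j+1}q(a)\}.$$

By (8), the $x_k$ with both $k$ and $k+k_0$ in $I_j$ total $\lesssim2^jq(a)$. At most $k_0$ other indices lie in $I_j$, and each has $x_k\lesssim2^jq(a)$. Hence $\sum_{k\in I_j}x_k\lesssim2^jq(a)$.

Since $L\Psi(L)$ is nonincreasing above $L_*$,

$$\sum_k\Psi\Big(\frac{C_22^{\beta k}f_k}{q(a)}\Big)\le\sum_k\frac{q(a)}{\theta_k}\Psi(C_2\Lambda_k)=\sum_k\frac{q(a)\,x_k}{\theta_k^2}\lesssim\sum_{j\ge0}2^{-j}.$$

By the same monotonicity, enlarging $C_2$ by a constant factor brings the left side below $1/2$. We also have $f_k\le C_1(1/T+\min_{B(a,2^k)}g_1)$. So $(q/(C_1C_2),g_1)$ is admissible. By (5), dividing both functions by a constant completes the proof. ∎

## Appendix C. Proof of Theorem V.4

### Step 1: the parameters

Induction down the tree shows that $M_v$ and $\delta_v$ are powers of two, at least $1$, with

$$M_v\delta_v\ge H_v,\qquad M_v\ge\min(G_v,H_v).$$

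Suppose that $w$ refines its parent $v$. Then $M_v<H_w\le H_v$, so

$$G_v\le M_v<M_w\le G_w.\tag{9}$$

If $M_v\delta_v\ne H_w$, then $M_v\delta_v\ge2H_w$. The definition of $\sigma_w$ therefore gives

$$\sigma_w\delta_w\le\min(\delta_v,\ 2H_w/M_v).\tag{10}$$

**Lemma C.1.** *For $\epsilon$ small enough, $M_v/2\le n_v\le M_v$ at every node.*

*Proof.* The upper bound holds by construction. For the lower bound, fix a path from the root to a leaf. Split its refining nodes into consecutive groups on which $H$ is constant.

We first show that $\sum\xi_w\le1/2$ in each group. Let $a$ maximize $q$ among the leaves below the last node of the group. Then $H_w\le\epsilon Tq(a)$ throughout the group.

If the parent of $w$ is the root, then $\xi_w=0$. Otherwise, let $w$ have level $k$ and parent $v$. Leaving $B_v$ from $B_w$ requires a displacement larger than $2^{k+1}$. Also $B_v\subseteq B(a,2^{k+4})$, so (9) gives

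$$M_v\ge G_v\ge\frac T4\Big(\frac1T+\min_{B(a,2^{k+4})}g\Big).$$

By Lemma A.1(b) and (10),

$$\xi_w\lesssim\Psi\Big(\frac{2^{\beta k}M_v}{CH_w}\Big)\le\Psi\Big(\frac{L_{k+4}(a)}{C'\epsilon}\Big).$$

The nodes of the group have distinct levels. By (3) and Lemma A.1(e), their $\xi_w$ total $\lesssim\Psi(\ell_*/(C'\epsilon))$. This total is at most $1/2$ for small $\epsilon$.

Now put $\zeta_v=n_v/M_v$. Inheritance leaves $\zeta$ unchanged. Refinement gives

$$\zeta_w=\min\big(1,\ \chi\,\zeta_v(1-\xi_w)\big),\qquad\chi=\sigma_wM_v/M_w\in\{1,2\}.$$

At the start of the first group, $\zeta_v=1$. At the start of a later group, $M_v\delta_v$ equals the value of $H$ on the previous group. It exceeds $H_w$, so $\chi=2$.

By induction over the groups, $\chi\zeta_v\ge1$ at the start of each group. Throughout that group, $\zeta\ge\prod(1-\xi_w)\ge1/2$. ∎

### Step 2: the tokens

We claim that every node $v$ has the following properties:

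- Whether $\tau$ is a token of $v$ is decided at epoch $\tau$.
- The windows $[\tau,\tau+\delta_v)$ of its tokens are disjoint and lie in $[0,T)$.
- For $y\in B_v$, the expected number of its tokens with $X_\tau=y$ is $n_v\pi(y)$.

They hold at the root and are preserved by inheritance. At a refinement, (10) places the new windows disjointly inside the old ones. By the Markov property and reversibility, the expected number of candidates at $y\in B_w$ is

$$n_v\pi(y)\sum_{j<\sigma_w}P^{j\delta_w}(y,B_v)\ \ge\ \sigma_wn_v(1-\xi_w)\,\pi(y)\ \ge\ n_w\pi(y).$$

So the acceptance probability in Algorithm 1 is at most $1$, and it produces exactly $n_w\pi(y)$ tokens at $y$ in expectation.

### Step 3: the tracking cost

Since $P^tc\lesssim c$, the refinement at $w$ has expected cost

$$\lesssim\sigma_wn_v\,\nu(B_v)\le2G_w\,\nu(B_v)$$

per period. For $\lambda=2,4,8,\dots$, let $\Omega_\lambda=\{Tg\ge\lambda\}$. By (9), $G_w\ge2$, so $B_w\subseteq\Omega_{G_w}$. If the parent of $w$ is the root, then $B_w=\mathcal S$ and the cost is $\lesssim T\nu(g)$.

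Consider any other refining node $w=(k,x)$ with $G_w=\lambda$. Since $G_v<\lambda$, the ball $B_v$ is not contained in $\Omega_\lambda$. Hence the distance from $x$ to $\mathcal S\setminus\Omega_\lambda$ lies in $(4\cdot2^k,\,10\cdot2^k]$.

Let $B'_w=B(x,2^k/3)\subseteq\Omega_\lambda$. Doubling gives $\nu(B_v)\lesssim\nu(B_w')$. The balls $B'_w$ of one level are disjoint. Every point of $B'_w$ is at distance between $3\cdot2^k$ and $11\cdot2^k$ from $\mathcal S\setminus\Omega_\lambda$. So for fixed $\lambda$, each point lies in at most two of these balls.

The cost of all these refinements is therefore

$$\lesssim\sum_{\lambda=2,4,\dots}\lambda\,\nu(\Omega_\lambda)\le2T\nu(g)$$

per period.

### Step 4: the harvest

Let $a$ be a leaf with $q(a)>0$, so that $B_a=B(a,4)$. The test gives $L_2(a)\ge\ell_*$, hence $G_a\gtrsim Tq(a)$. Also $H_a\ge\epsilon Tq(a)/2$. By Lemma C.1,

$$n_a\ge\tfrac12\min(G_a,H_a)\ge\epsilon'Tq(a)$$

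for a suitable constant $\epsilon'$. The harvest probability is thus at most $1$.

The harvest selections of leaf $a$ occur at distinct epochs in $\{1,\dots,T\}$. By reversibility and Lemma A.1(a), the expected number that find the relay at $a$ is

$$\epsilon'Tq(a)\,\pi(a)\,P(a,B_a)\gtrsim Tq(a)\pi(a).$$

Their expected cost is $\lesssim Tq(a)\nu(B_a)\lesssim Tq(a)\nu(a)$, by doubling. Dividing by $T$ gives the bound on the profile, and summing over $a$ gives the bound on the cost. ∎

## Appendix D. Proof of Theorem V.5

**Lemma D.1.**

(i) *If $(q,g)$ is admissible and $1\le\tau\le\ell_*Tq(a)/2$, then $\nu(g)\ge q(a)\nu(a)E_a(\tau)/2$.*

(ii) *There is a constant $C$ with the following property. If $1\le\tau\le T$ and $q\le\tau/(CT)$, then some admissible pair $(q,g)$ has $\nu(g)\lesssim\sum_aq(a)\nu(a)E_a(\tau)$.*

*Proof.* (i) For $2^{\beta k}\le\tau$, the term $1/T$ contributes at most $\ell_*/2\le L_k(a)/2$ to $L_k(a)$. Thus $g\ge q(a)2^{-\beta k}L_k(a)/2$ on $A_k$. Sum over the rings, and note that the $L_k(a)$ are feasible in the definition of $E_a(\tau)$.

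(ii) Let $(\ell_k)$ attain $E_a(\tau)$. Let $g_a$ equal $\ell_k2^{-\beta k}$ on the rings $A_k$ with $2^{\beta k}\le\tau$, and $0$ elsewhere. Put $g=\lambda\sum_aq(a)g_a$, so that $\nu(g)=\lambda\sum_aq(a)\nu(a)E_a(\tau)$.

If $2^{\beta k}\le\tau$, then $L_k(a)\ge\lambda2^{\beta(k-j)}\ell_j$ for some $j\le k$. Otherwise $L_k(a)\ge C2^{\beta k}/\tau$. By Lemma A.1(e), the sum in (3) is at most

$$\sum_{m\ge0}\Psi(\lambda2^{\beta m}\ell_*)+\sum_{m\ge0}\Psi(C2^{\beta m}).$$

This is at most $1/2$ for large constants $\lambda$ and $C$. ∎

*Upper bound on $\Gamma$.* Fix $\tau$ and let $Q=T/\tau+\max_aE_a(\tau)$. Let $q^\circ$ attain $\mathrm{FULL}(b)$. By (ii), for a large constant $C'$, the profile $q^\circ/(C'Q)$ is part of a feasible point of $\Phi(b)$. Theorem V.2 gives $\Gamma\lesssim Q$.

*Lower bound on $\Gamma$.* Take $r=\mathbf 1_{\{a\}}$ and $b=\nu(a)$, so that $\mathrm{FULL}(b)=\pi(a)$. By Theorem V.2 and scaling, there is an admissible pair with $\nu(g)\le\nu(a)$ and $q(a)=u$, where $u=1/(C\Gamma)$ does not depend on $a$.

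Put $\tau=\max(1,\ell_*Tu/2)\le T$. Then $T/\tau\lesssim\Gamma$. If $\tau>1$, (i) gives $E_a(\tau)\lesssim\Gamma$. If $\tau=1$, doubling gives $E_a(1)\lesssim1\le\Gamma$. Both bounds hold for every $a$, as required.

*The formula for $E_a$.* For the jump type, Cauchy–Schwarz gives $E_a(\tau)=2(\sum_k\sqrt{w_k})^2$.

For the local type, let $y_k=\ln(eW/w_k)$. The choice $\ell_k=y_k^{\beta-1}$ is feasible, which gives the upper bound. Conversely, let $(\ell_k)$ be feasible. If $\ell_k\ge(y_k/2)^{\beta-1}$, then $w_ky_k^{\beta-1}\lesssim w_k\ell_k$. Otherwise,

$$w_ky_k^{\beta-1}=eWe^{-y_k}y_k^{\beta-1}\lesssim We^{-y_k/2}\le W\Psi(\ell_k).$$

The terms of the second kind total $\lesssim W$. Finally $W\lesssim\sum_kw_k\ell_k$, since every $\ell_k\ge\ell_*$. ∎

## Appendix E. Proof of Theorems VI.1 and VI.2

*Theorem VI.1.* Take a centralized policy with profiles $q_{ij}$. The union of all users' selections is a single-user policy. Its profiles satisfy $\bar q_i\ge q_{ij}$ and $\nu_i(\bar q_i)\le\sum_j\nu_i(q_{ij})$. Theorem V.3, applied to $\bar q_i$, gives $g_i$ such that $(q_{ij}/C,g_i)$ is a feasible point of the program.

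Conversely, take a feasible point. The pair $(\max_jq_{ij},g_i)$ is admissible, because (3) is a separate condition for each region. Run steps 1–3 of Algorithm 1 for this pair. Assign each tracking selection independently to user $j$ with probability $b_j/\sum_lb_l$. Let each user $j$ perform step 4 with $q_{ij}$ in place of $q$.

By Appendix C, user $j$ has profiles $\gtrsim q_{ij}$ and cost $\lesssim b_j$. Running the whole policy with a suitable constant probability meets all the budgets. ∎

*Theorem VI.2.* In a centralized policy, each user earns at most its full-information value. Hence $\Gamma_N\le\Gamma$.

A user acting alone can imitate the union of all selections, at cost at most $Nb$. Doing so with probability $1/N$ meets its budget and earns at least a fraction $1/N$ of its centralized reward. Hence $\Gamma_N\le N$.

For the lower bound, let $a$ maximize $E_a(T)$, and write $E=E_a(T)$ and $x=\min(N,\Gamma)$. The assumption on $T$ ensures that $E$ involves all the rings. Theorem V.5 with $\tau=T$ gives $\Gamma\lesssim E$. Give every user the reward $\mathbf 1_{\{a\}}$ and the budget

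$$b=\nu(a)E/x\gtrsim\nu(a).$$

We have $Nb\ge\nu(a)E$. By Lemma D.1(ii) with $\tau=T$, the program of Theorem VI.1 has a feasible point in which every user's profile at $a$ is $\gtrsim1$. The centralized optimum is therefore $\gtrsim N\pi(a)$.

Now let $(q,g)$ be feasible for a user acting alone. If $q(a)\le1/N$, then $q(a)\le1/x$. Otherwise, for $C$ large enough, $\ell_*Tq(a)/2\ge(2\operatorname{diam}\mathcal S)^\beta$. Lemma D.1(i) then involves all the rings and gives $q(a)\le2b/(\nu(a)E)=2/x$.

By Theorem V.2, the distributed optimum is $\lesssim N\pi(a)/x$. Hence $\Gamma_N\gtrsim x$. ∎
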